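# Locating a Bethe Equilibrium Is Hard Beyond the Tree Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-points of Belief Propagation (BP) are the stationary points of the Bethe free energy, called Bethe equilibria. For sparse binary graphical models, Shin (2012) gave a polynomial-time algorithm that satisfies the fixed-point equation up to an inverse-polynomial residual. A small residual does not say where an equilibrium is. Can one be located efficiently?

We show that the answer changes at the tree uniqueness threshold. Fix a maximum degree and an antiferromagnetic two-spin model, such as the hard-core model, so that the input is an unweighted graph. In the uniqueness region, BP finds the equilibrium to any precision in polynomial time. Throughout the interior of the non-uniqueness region, unless the constant messages are a fixed-point on every graph, it is CLS-hard to approximate the marginals of *any* Bethe equilibrium within a *constant*. In the same region, finding an exponentially small residual is CLS-complete. The proof shows that the Bethe equation of each such model can simulate the gradient of any quartic polynomial with positive definite leading form.

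## 1 Introduction

Belief Propagation estimates the marginals of a graphical model by iterating a local map on messages. The Bethe approximation estimates the partition function by evaluating a free energy at a stationary point. Yedidia, Freeman and Weiss [23] showed that the two methods solve the same equation. That equation always has a solution, and the methods accept any solution, so one may hope that it stays easy when inference itself is hard.

Several results support this hope. Welling and Teh [22] and Yuille [24] designed convergent replacements for BP. Chandrasekaran et al. [1] obtained a polynomial convergence rate for uniform independent sets. Shin [14] obtained one for all binary models with bounded potentials and logarithmic degree: a residual $\varepsilon$ is reached in time polynomial in $|V|$ and $1/\varepsilon$. Stronger guarantees are known for attractive models [10, 21] and under correlation decay [3, 11].

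Shin's theorem controls the residual, and not the distance to a solution. The two notions can have very different complexities [4], and the distance is what matters if one wants the Bethe prediction for a marginal. This leaves the following question.

> $\mathcal Q$. For a fixed model on graphs of bounded degree, can one compute in polynomial time a point close to some Bethe equilibrium? Can one reach residual $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$?

For the true partition function of an antiferromagnetic two-spin model, the computational transition is at the uniqueness threshold of the regular tree [7, 11, 16, 17, 20]. Those hardness proofs do not address $\mathcal Q$. They identify the *dominant* phases of a graph, whereas we must make *every* equilibrium hard to find. On a regular graph, for example, the symmetric fixed-point can be written down at once.

### 1.1 Our Contribution

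The relevant class is $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [2, 5], which captures the search for a stationary point of a general smooth function on a box. Our answer, stated formally in Theorem 3, is the following.

> $\mathcal A$. For antiferromagnetic two-spin models, both tasks are easy in the uniqueness region. Apart from a trivial case, both are CLS-hard in the non-uniqueness region, and the first is hard at constant distance.

For the hard-core model of maximum degree $\Delta$, the transition is thus at fugacity $(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$. For the uniform independent sets of [1], an equilibrium is easy to locate if $\Delta\le5$ and hard if $\Delta\ge6$. Unless CLS is solvable in polynomial time, Shin's guarantee cannot be strengthened in either direction of $\mathcal Q$. We know of no earlier lower bound for either task in a fixed model.

The proof has three parts. First, every model beyond the threshold contains a finite *critical* network, which has exactly one fixed-point and infinite susceptibility there. Second, weakly coupled copies of this network simulate quartic polynomials, with no additional fixed-points. This encodes a CLS-hard problem, but only in exponentially small deviations of the marginals. Third, we amplify those deviations to constant size. For this, a simulated polynomial cancels many Taylor coefficients of the network's own response, which makes the free energy exponentially flat along a curve of constant length.

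Several ingredients come from earlier work. Our trees for implementing fields follow [8, 12], and the stability criterion is that of Watanabe and Fukumizu [19]. The use of analyticity to exclude ordered families of fixed-points is familiar in monotone dynamics [9]. Obtaining polynomial field theories from critical spin systems goes back to Simon and Griffiths [15]. Encoding gates by squared penalties is used in [6]. Watanabe [18] recently realized complicated families of BP fixed-points with a single coupling value, using arbitrary real fields and without complexity claims.

### 1.2 Organization

Section 2 gives definitions. Section 3 states the theorem and derives it from two key lemmas. Section 4 constructs the critical network, and Sections 5 and 6 prove the key lemmas. The appendices contain the elementary gadgets.

## 2 Graphical Models

Fix rationals $\lambda>0$ and $0\le\beta\le\gamma$ with $\gamma>0$ and $\beta\gamma<1$. On a graph $G=(V,E)$, the antiferromagnetic two-spin model has potentials
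$$\psi_v(1)=\lambda,\quad\psi_v(0)=1,\qquad\psi(1,1)=\beta,\quad\psi(0,0)=\gamma,\quad\psi(0,1)=\psi(1,0)=1.$$
The hard-core model is the case $\beta=0$, $\gamma=1$.

Throughout, $\|\cdot\|$ is the maximum norm. The letter $C$ denotes positive constants that depend only on the model and may change from line to line. To *compute* a real number means to obtain any number of its bits in polynomial time.

### 2.1 Belief Propagation and Bethe Equilibria

A BP fixed-point is a positive solution of
$$m_{u\to v}=f\Big(\prod_{w\in\mathcal N(u)\setminus v}m_{w\to u}\Big),\qquad f(x)=\frac{1+\beta\lambda x}{\gamma+\lambda x}.$$
As in [14], messages form an *$\varepsilon$-approximate BP fixed-point* if the ratio of the two sides is always within $\varepsilon$ of $1$. The *Bethe equilibrium* of an exact fixed-point has node marginals $y_v^*$ given by $y_v^*/(1-y_v^*)=\lambda\prod_u m_{u\to v}$.

Let $m_d$ be the positive solution of $m=f(m^d)$, and let $c_d\in(0,1)$ be the value of $|xf'(x)/f(x)|$ at $x=m_d^d$. For maximum degree $\Delta$, we say that the model is in the

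- *uniqueness region* if $dc_d<1$ for all $1\le d<\Delta$;
- *non-uniqueness region* if $dc_d>1$ for some $d<\Delta$.

If $f(1)=1$, the all-ones messages are a fixed-point on every graph. This is the trivial case, and it includes the Ising model without field.

### 2.2 Networks

For the hardness results, assume $f(1)\neq1$ and fix $d\ge2$ with $dc_d>1$. We may take $\Delta=d+1$. Write $c=c_d$, define $p$ by $p/(1-p)=\lambda m_d^{\Delta}$, and put
$$S(X)=\frac{pe^X}{1-p+pe^X}-p,\qquad \psi_\theta(\sigma,\sigma')=1+\theta\frac{(\sigma-p)(\sigma'-p)}{p(1-p)},\qquad \phi_\theta(X)=S^{-1}(\theta S(X)).$$
The fixed-point equation for $m_d$ says that $\psi(\sigma,\sigma')m_d^{-\sigma-\sigma'}$ is proportional to $\psi_{-c}$. Hence, in the coordinates $z=\ln(m/m_d)$, an edge applies the map $\phi:=\phi_{-c}$. It satisfies $\phi(0)=0$, $\phi'(0)=-c$ and $-1<\phi'<0$.

A *network* is a graph of maximum degree at most $\Delta$ in which each vertex $v$ has $\Delta-\deg v$ *ports*. Each port carries a real *input*, so every vertex receives $\Delta$ values. The *cavity field* $X_{u\to v}$ is the sum of the $d$ values that $u$ receives other than from $v$. The *output* at a port is defined in the same way. An *$\varepsilon$-solution* is a vector $z$ with
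$$|z_{u\to v}-\phi(X_{u\to v})|\le\varepsilon\quad\text{on all directed edges.}$$
For bounded inputs and $\varepsilon\le1$, its messages are uniformly bounded, because $\phi$ is decreasing and bounded above. The marginal at a vertex is $p+S(\text{sum of the values received})$.

An ordinary graph is a network whose inputs all equal $z_\emptyset:=-\ln m_d\neq0$. The next lemma describes the interval of inputs that we will be able to implement. It is a standard fact about the tree recursion (cf. [13]). Let $g(z)=\phi(dz)$ and $g^2=g\circ g$.

**Lemma 1.** *There is an interval $I=(z_-,z_+)\ni0$ with $g(z_\pm)=z_\mp$ and $(g^2)'(z_\pm)<1$. The iterates of $g^2$ take positive numbers monotonically to $z_+$ and negative numbers monotonically to $z_-$. Every compact subset of $I$ lies in a* core, *that is, an interval $[k_-,k_+]\subset I$ around $0$ with $g(k_+)<k_-$ and $g(k_-)>k_+$.*

A path whose internal vertices have inputs in $I$ *realizes* the edge potential obtained by summing out its internal spins, up to a scalar. A path realizing $\psi_\theta$ is a *$\theta$-link*. It turns a cavity field $X$ at one end into the message $\phi_\theta(X)$ at the other.

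**Lemma 2.** *Let $K\subset I$ be a fixed compact set.*

1. *Given $a\in K$ and $\varepsilon$, one can construct in time polynomial in $\log(1/\varepsilon)$ an ordinary tree which, attached in place of a port, sends a message within $\varepsilon$ of $a$.*
2. *For each $a\in I$, some path with inputs in $I$ turns the incoming message $0$ into the outgoing message $a$.*
3. *For all small $\theta\ne0$, one can compute a $\theta$-link of length $O(\log(1/|\theta|))$, with inputs in a fixed compact subset of $I$.*
4. *There is $\theta(K)>0$ such that $e^{a(\sigma+\sigma')}\psi_\theta$ is realized by a path of even length whenever $a\in K$ and $0<\theta\le\theta(K)$.*

The proofs are in Appendices A and B. Since $|\phi'|<1$, the errors of an $\varepsilon$-solution at most add up along trees and paths. We use this without further comment.

A *terminal* is a port whose input is supplied from outside. In the networks constructed below, all other inputs are computable and lie in a compact subset of $I$ that depends only on the model. By Lemma 2(1), they can be replaced by trees with exponentially small error.

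## 3 The Complexity of Computing BP Fixed-Points

**Theorem 3.** *Fix $\Delta\ge3$ and $(\beta,\gamma,\lambda)$, and consider graphs $G$ of maximum degree at most $\Delta$.*

*(a) In the uniqueness region, the BP fixed-point is unique and can be computed within $\varepsilon$ in time polynomial in $|V|$ and $\log(1/\varepsilon)$.*

*In the non-uniqueness region, if $f(1)\ne1$, the following hold.*

*(b) Given $G$ and $\varepsilon$ in binary, finding an $\varepsilon$-approximate BP fixed-point is CLS-complete.*

*(c) There is a constant $\delta_0>0$ for which the following problem is CLS-hard: given $G$, find $y$ such that $\max_v|y_v-y_v^*|\le\delta_0$ for some Bethe equilibrium $y^*$.*

Part (a) is a direct consequence of [11]. The new statements are (b) and (c).

### 3.1 Proof of Theorem 3

We begin with the two key lemmas.

**Lemma 4 (simulation).** *Let $P$ be a rational polynomial of degree four in $N$ variables. Suppose that $B>N$ bounds its coefficients, and that its leading form is at least $\|y\|^4/B$ on $\mathbb R^N$. In time polynomial in $\log B$ and the size of $P$, one can construct*

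- *a network with $N$ terminals, whose other inputs depend on a* bias *$b\in[-1,1]^N$, and*
- *numbers $X_i^0=O(1)$, $\ \alpha_i,\alpha_i'\in[B^{-C},1]$ and $R\in[B,B^C]$, independent of $b$,*

*with the following property. Let terminal $i$ receive $\alpha_i'w_i$, where $\|w\|\le1$, and let $\varepsilon\le B^{-C}$. At every $\varepsilon$-solution, the terminal outputs are $X_i^0+\alpha_iy_i$, where $\|y\|\le R$ and*
$$\|\nabla P(y)-b-w-E(y,b,w)\|\le B^C\varepsilon.$$
*Here $E$ is a computable map, real at real points, which is holomorphic with $\|E\|\le1/B$ on the complex polydisc $\|y\|\le R$, $\|b\|,\|w\|\le1$.*

**Lemma 5 (amplification).** *There is $\delta_1>0$ such that, for every large power of two $n$, one can construct in time polynomial in $n$ a network with one terminal and the following property. If the terminal receives $t$ with $2^{-n}\le|t|\le1$, then at every $4^{-n}$-solution its output has the sign of $t$ and modulus at least $\delta_1$.*

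**Proof of (a).** By [11, Theorem 9], in the uniqueness region, changing spins fixed at distance $t$ from a vertex changes its marginal by at most $e^{-\Omega(t)}$, on any graph of maximum degree at most $\Delta$. The $t$-th BP iterate is computed on a tree of depth $t$. By monotonicity, it lies between the values given by the two constant boundary conditions. So BP converges geometrically to a unique fixed-point, and $O(\log(1/\varepsilon))$ rounds with $O(\log(1/\varepsilon))$ bits suffice.

**Membership in CLS.** The problem in (b) asks for an approximate fixed-point of a computable Lipschitz self-map of a box, so it is in PPAD.

For PLS, replace $\beta$ by $\varepsilon/C$ if $\beta=0$. This changes $f$ by a factor $1+O(\varepsilon/C)$ on the bounded range of messages. Shin [14, Lemma 1 and Section 3.1] proves the following about the reduced Bethe function $F^*$ on a box $[\delta,1-\delta]^V$, where here $1/\delta=\mathrm{poly}(1/\varepsilon)$. Its second derivatives are bounded by $\mathrm{poly}(1/\varepsilon)$, its gradient points inward on the boundary, and a point with $\|\nabla F^*\|\le\varepsilon'$ yields a $6\varepsilon'$-approximate BP fixed-point. So a local maximum of a fine rounding of $F^*$ on a fine grid is a solution. The problem is therefore in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$.

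**A hard quartic.** The following problem is CLS-complete [6]. Given a quadratic polynomial $q$ and $\varepsilon_0$ in binary, find $x$ with $\|x\|\le1$ such that $\partial_iq(x)\le\varepsilon_0$ whenever $x_i>-1$, and $\partial_iq(x)\ge-\varepsilon_0$ whenever $x_i<1$. We may assume $\varepsilon_0\le1/2$.

Choose $\Lambda\ge1$ so that $\nabla q$ is $\Lambda$-Lipschitz and $\|\nabla q(x)\|\le\Lambda\max(1,\|x\|)$. Put $\eta=\varepsilon_0/(6\Lambda)$ and $M=2\Lambda/\eta$. Choose $r=O(\log(\Lambda/\eta))$ with $2^r\ge8\Lambda$ and $2^r(1-\eta)^{2^r}\le\eta/4$. With $y_{i,0}=x_i$, define
$$P=q(x)+\sum_i\Big[\frac M2\sum_{j=0}^{r-1}(y_{i,j}^2-y_{i,j+1})^2+\frac14y_{i,r}^4+\sum_\pm\big(y_i^\pm-(\pm x_i-1+3\eta)\big)^4\Big].$$
Its leading form is at least $\|\cdot\|^4/C$, so all points with $\|\nabla P\|\le1$ have norm at most $2^{\rm poly}$. We claim that, for a suitable $\delta=2^{-\rm poly}$, the inequality $\|\nabla P\|\le\delta$ implies
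$$\|x\|\le1+\eta,\qquad |\partial_iq|\le\eta\ \text{ if }|x_i|\le1-\eta,\qquad \pm\partial_iq\le\eta\ \text{ if }\pm x_i\ge\tfrac12.\tag{1}$$

Fix $i$, write $y_j=y_{i,j}$ and $\mu_j=M(y_j^2-y_{j+1})$, and let $O^*(\delta)$ hide factors $2^{\rm poly}$. We have
$$\mu_{r-1}=y_r^3+O(\delta),\qquad\mu_{j-1}=2y_j\mu_j+O(\delta),\qquad\partial_iq=-2x_i\mu_0+O(\delta).$$
If $j\ge1$ and $y_j<0$, then $\mu_{j-1}>0$ by definition. Downward induction therefore gives $\mu_j\ge-O^*(\delta)$ for all $j$, which proves the third statement in (1).

Next, $y_j<0$ with $j\ge1$ implies $M|y_j|\le\mu_{j-1}\le O^*(\delta)$. Hence $|y_{j+1}|\le y_j^2+O^*(\delta)$. If $|x_i|\le1-\eta$, this gives $|\mu_0|\le2^{r-1}(1-\eta)^{2^r}+O^*(\delta)$, which proves the second statement.

Finally, suppose $|x_i|=\|x\|>1+\eta$. Then $\mu_0\le\Lambda$. Upward induction gives $y_j\ge1+\eta$ and $\mu_j\le2^{-j}\Lambda+O(\delta)$ for $j\ge1$. This contradicts $\mu_{r-1}\ge1-O(\delta)$ and proves (1).

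We also have $|y_i^\pm-(\pm x_i-1+3\eta)|\le\eta$. Now suppose that we are given a sign for each $y_i^\pm$, which is correct whenever $|y_i^\pm|\ge\eta$. Label $i$ by $\pm$ if the sign given for $y_i^\pm$ is positive, and by $0$ if neither is. By (1), $x$ satisfies the linear system
$$\|x\|\le1+\eta;\qquad|\partial_iq|\le\eta\ \text{ for label }0;\qquad\pm x_i\ge1-5\eta,\ \ \pm\partial_iq\le\eta\ \text{ for label }\pm.$$
Find any solution by linear programming, move the coordinates labelled $\pm$ to $\pm1$, and clip the others to $[-1,1]$. The gradient changes by at most $5\Lambda\eta$, so the result solves the original instance. It therefore suffices to obtain these signs.

**Proof of (b).** Apply Lemma 4 to $P$ with $B=2^{\rm poly}\ge3/\delta$ and $b=w=0$, and replace all ports by sufficiently accurate trees. For $\varepsilon=2^{-\rm poly}$, any $\varepsilon$-approximate BP fixed-point of the resulting graph gives a point with $\|\nabla P\|\le\delta$. We read off the signs.

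**Proof of (c).** Use the same network. Join the terminal of each variable $y=y_i^\pm$ by a $\theta$-link to a new vertex, where $\theta=-\alpha'\delta/C$. Give the new vertex one input $-\phi_\theta(X^0)$ and its other inputs $0$. Join it by an edge to the terminal of a separate copy of the amplifier of Lemma 5.

A link sends $O(|\theta|)$ whatever it receives. So $\|w\|\le\delta/3$, and $\|\nabla P\|\le\delta$ still holds. Up to the solution error, the amplifier receives
$$t=\phi\big(\phi_\theta(X^0+\alpha y)-\phi_\theta(X^0)\big).$$
This is increasing in $y$ and vanishes at $y=0$. For a suitable polynomially large $n$, the inequality $|y|\ge\eta$ implies $2^{1-n}\le|t|\le1/2$.

Replace all remaining ports by sufficiently accurate trees. At every Bethe equilibrium of the resulting graph, if $|y|\ge\eta$, then the marginal at the amplifier's terminal vertex differs from $p$ in the direction of $y$, by at least $\min_\pm|S(\pm\delta_1)|$. Take $\delta_0$ to be a third of this number. A $\delta_0$-approximation then reveals the signs. $\square$

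## 4 A Critical Network

**Lemma 6.** *There are a network $\Gamma$ with computable inputs in $I$, a port of $\Gamma$ with input $a_0$, a number $X_0$, an odd integer $k\ge3$, and a computable analytic function*
$$\tau(\xi)=\kappa\xi^k+O(\xi^{k+1}),\qquad\kappa>0,$$
*with the following property. If the port receives $a_0+t$ instead, and $|t|,\varepsilon$ are small, then at every $\varepsilon$-solution its output $X_0+\xi$ satisfies*
$$|\xi|^k\le C(|t|+\varepsilon),\qquad|t-\tau(\xi)|\le C\varepsilon.$$

The difficulty is that the model is fixed, so we cannot tune an edge continuously until the network becomes critical. We will show that, at large girth, one edge can be traded for many weak edges, and these can be tuned.

### 4.1 Monotonicity and Stability

In this section, networks have two sides $V_+$ and $V_-$, and ordinary edges join opposite sides. We also allow *weak edges*, possibly parallel, within a side. A weak edge has potential $e^{a(\sigma+\sigma')}\psi_\theta$ with small $\theta\ge0$, so it sends $a+\phi_\theta(X+a)$.

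Order the values entering $V_+$ in the usual way, and those entering $V_-$ in reverse. The BP map $T$ is then monotone in the messages, the inputs and the parameters $a$. In these signed coordinates its Jacobian is nonnegative. Call a fixed-point *stable* if the Jacobian has spectral radius less than $1$, and *unstable* otherwise.

The map $T$ sends a large box into its interior. We use the following standard facts.

- There are a least and a greatest fixed-point. If they coincide, all orbits converge to that point.
- If $Tz\ge z$ or $Tz\le z$, the orbit of $z$ converges monotonically to a fixed-point.
- If all fixed-points are stable, there is only one, since each has Brouwer index $+1$.
- The Jacobian is irreducible if all weak edges have $\theta>0$ and the graph is connected, has minimum degree at least two, and is not a cycle.

At a fixed-point, let $r_e\in[0,1)$ be the modulus of the correlation coefficient of the BP estimate on the edge $e$. Define
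$$\mathcal H[x]=\sum_vx_v^2+\sum_{e=uv}\frac{r_e^2(x_u^2+x_v^2)-2r_ex_ux_v}{1-r_e^2}.$$
This is the normalized Bethe Hessian of [19].

**Lemma 7.** *A fixed-point is stable if and only if $\mathcal H$ is positive definite.*

**Proof.** We may discard edges with $r_e=0$. The derivative of $z_{u\to v}$ in $X_{u\to v}$ has modulus $r_e(\mathrm{Var}_u/\mathrm{Var}_v)^{1/2}$, where the variances are those of the node estimates. So the Jacobian is similar to the matrix $J$ given by $(Jw)_{u\to v}=r_e\sum w_{t\to u}$, summed over the other edges entering $u$. The systems $w=r+Jw$ and $\mathcal Hx=\mathbf 1$ are equivalent under
$$x_v=1+\sum_uw_{u\to v},\qquad w_{u\to v}=\frac{r_e(x_u-r_ex_v)}{1-r_e^2}.$$
If the fixed-point is stable, then $w\ge0$ and $x>0$. A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is positive definite.

Conversely, if $\mathcal H$ is positive definite, then $x=\mathcal H^{-1}\mathbf 1>0$. If $w_{u\to v}<0$, then $x_u<x_v$ and some $w_{t\to u}<0$. Repeating this gives an infinite strictly decreasing sequence of entries of $x$, which is impossible. Thus $w\ge r>0$ and $Jw<w$, so the fixed-point is stable. $\square$

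### 4.2 Proof of Lemma 6

**Extreme inputs.** Given a core $K=[k_-,k_+]$, call a value *high* if it enters $V_+$ and lies in $(k_+,z_+)$, or enters $V_-$ and lies in $(z_-,k_-)$. Define *low* by exchanging the sides.

We have $d^2\phi'(dz_+)\phi'(dz_-)<1$, and weak edges have slopes $O(\theta)$. So we can fix $K$ large enough that, for small $\theta$, a fixed-point is stable whenever all its values are high or all are low.

Let $G$ be a proper spanning subgraph of a connected $\Delta$-regular bipartite graph. Every directed edge of $G$ is reached from a port by a non-backtracking walk. We claim the following for fixed-points of $G$.

> (i) If all inputs lie in $I$, then all messages lie in $I$.
>
> (ii) If $0$ is the only fixed-point for zero inputs, then high inputs force high messages, and low inputs force low messages.

For (i), let $\overline z$ and $\underline z$ be the largest and smallest values received anywhere. If $\overline z>z_+$, then $\overline z\le g(\underline z)$. So $\underline z<z_-$ and $\underline z\ge g(\overline z)$. This gives $\overline z\le g^2(\overline z)$, contradicting Lemma 1. The case $\underline z<z_-$ is symmetric. A message equal to an endpoint of $I$ forces all its predecessors to equal the other endpoint, and following them back to a port excludes this.

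For (ii), let $z$ be a fixed-point with high inputs, and let $T_0$ be the map with zero inputs. In our order, $T_0(\min(z,0))\le\min(z,0)$. So $T_0$ has a fixed-point below $\min(z,0)$, which forces $z\ge0$. Following predecessors back to a port makes every inequality strict.

Now let $\mu_+>0$ be the smallest value entering $V_+$, and $\mu_-<0$ the largest value entering $V_-$. If $\mu_+\le k_+$, then $\mu_+\ge g(\mu_-)$. So $\mu_->k_-$ and $\mu_-\le g(\mu_+)$. This gives $\mu_+\ge g^2(\mu_+)$, a contradiction. The remaining cases are symmetric.

**A minimal unstable graph.** Fix compact intervals $K\subset K'\subset K''\subset I$, each in the interior of the next. For $h\in[-1,1]$, define *standard inputs* $a^0(h)\in K'$. They depend only on the side, are continuous and strictly increasing in our order, vanish at $h=0$, and are endpoints of $K'$ at $h=\pm1$. Call a graph *bad* if it has an unstable fixed-point for some standard inputs.

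Fix $\ell$ with $(dc)^\ell>2$. Let $H$ be a connected $\Delta$-regular bipartite graph of girth greater than $2L+1$, where $L>\ell$ is chosen below. Until then, constants do not depend on $H$. Delete from $H$ a maximal set of edges at mutual distance greater than $2\ell$, and call the result $G_0$.

At least $d^\ell/2$ non-backtracking walks of length $\ell$ lead into each directed edge of $G_0$, since at most one deleted edge interferes with them. At the zero fixed-point, the $\ell$-th power of the Jacobian therefore has all row sums above $1$. So $G_0$ is bad.

Let $G$ be an edge-minimal bad spanning subgraph of $G_0$, with unstable fixed-point $z^*$. Let $e$ be an edge of $G$. Then $G-e$ is not bad.

Let $x\ge0$, with $\sum x_v^2=1$, be an eigenvector for the least eigenvalue $\mu\le0$ of $\mathcal H$ at $z^*$. By (i), all correlations lie in $[1/C,1-1/C]$. The eigenvalue equation then gives $x_u\le Cx_v$ for adjacent $u,v$. Every vertex is within distance $2\ell+1$ of a port in $G$, so
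$$\sum_{v\text{ has a port}}x_v^2\ge1/C.\tag{2}$$

On the other hand, no single entry is large. Fix a vertex $o$ and let $\chi_v=\max(0,1-\mathrm{dist}(o,v)/L)$. The eigenvalue equation gives
$$\mathcal H[\chi x]=\mu\sum_v\chi_v^2x_v^2+\sum_{uv}\frac{r_{uv}}{1-r_{uv}^2}x_ux_v(\chi_u-\chi_v)^2\le C/L^2.$$
The ball of radius $L$ about $o$ is a tree. So for $x'=\chi x$, summing over parents $u$ and children $v$,
$$\mathcal H[x']=x_o^2+\sum\frac{(x'_v-r_{uv}x'_u)^2}{1-r_{uv}^2}.$$
Consequently,
$$x_o^2\le C/L^2\quad\text{for every vertex }o.\tag{3}$$

**Trading $e$ for weak edges.** Take two copies of $G-e$ and join each port to its twin by a weak edge. At the ports of $G$, use a small constant $\theta_1\le\theta(K'')$ that does not depend on $H$. For the two new ports, first fix a compact interval $K'''\subset I$ whose interior contains $K''$ and both messages of $z^*$ on $e$. Then use a sufficiently small $\theta_2\le\theta(K''')$.

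Choose each parameter $a$ so that the weak edge sends exactly the value formerly received there under $z^*$. This $a$ is within $O(\theta)$ of that value, so it lies in the interior of $K''$ or $K'''$, respectively. The duplicate of $z^*$ is now a fixed-point.

Evaluate the new Hessian on the duplicate of $x$. A weak edge at $v$ contributes $-2rx_v^2/(1+r)$, where $r\ge\theta/C$. By (2) and (3), the total is at most $C/L^2-\theta_1/C$. Fix $L$ so that this is negative. By Lemma 7, the fixed-point is unstable.

**The first instability.** Choose a continuous, strictly increasing path of parameters $a^1(h)$ through those just selected. Keep it inside $K''$ or $K'''$ as before, with $a^1(1)\ge a^0(1)$ and $a^1(-1)\le a^0(-1)$. For $s\in[0,1]$, let $T_{s,h}$ be the BP map with parameters $(1-s)a^0(h)+sa^1(h)$ and couplings $s\theta_1,s\theta_2$.

All fixed-points are stable when $s=0$, because $G-e$ is not bad. They are also stable when $h=\pm1$. Indeed, the weak edges then send only high values or only low values, and (ii) applies to each copy of $G-e$. Some fixed-point with $s=1$ is unstable, and we restrict attention to a connected component on which this happens. This component is $\Delta$-regular and contains a weak edge.

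By compactness, there is a pair $(s_0,h_0)$ with an unstable fixed-point and with $s_0$ minimal. It has $s_0>0$ and $|h_0|<1$. For $s<s_0$ there is a unique fixed-point $z(s,h)$, which is stable and continuous in $h$.

We claim that $T_{s_0,h_0}$ also has a unique fixed-point. Suppose that its least and greatest fixed-points $z^{\min}$ and $z^{\max}$ differ. For $h'>h_0$, irreducibility implies that some iterate of $T_{s_0,h'}$ strictly increases every coordinate of $z^{\max}$. This persists for $s<s_0$ close to $s_0$, so $z(s,h')>z^{\max}$. Likewise, $z(s,h'')<z^{\min}$ for $h''<h_0$.

Let $h',h''\to h_0$ and $s\to s_0$. By the intermediate value theorem, $T_{s_0,h_0}$ has a fixed-point with any prescribed coordinate sum between those of $z^{\min}$ and $z^{\max}$. These fixed-points are limits of stable ones. They lie below $z^{\max}$, so they accumulate at $z^{\max}$.

The Jacobian at $z^{\max}$ therefore has spectral radius $1$. By Perron–Frobenius, $1$ is a simple eigenvalue with a positive eigenvector. The implicit function theorem reduces the fixed-point equation to one analytic equation on a curve tangent to that eigenvector. Its zeros accumulate, so it vanishes identically. This gives fixed-points above $z^{\max}$, a contradiction.

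Thus $T_{s_0,h_0}$ has one fixed-point. It is unstable and is a limit of stable ones, so its spectral radius is exactly $1$.

**The response.** Replace the weak edges by even paths, using Lemma 2(4). We obtain a bipartite network $\Gamma$ with ports and with inputs in $I$. It has a unique fixed-point $z^0$, and its irreducible Jacobian has a positive eigenvector with eigenvalue $1$. In exponential coordinates, these conditions on the inputs are first-order over the real algebraic numbers. So we may take the inputs to be logarithms of algebraic numbers.

Pick a port, say at a vertex of $V_+$, with input $a_0$ and output $X_0$. Consider the map
$$(z,t)\mapsto\big(z-T(z,t),\ \xi\big)$$
near $(z^0,0)$. Its derivative is injective. Indeed, for a kernel vector $(\dot z,\dot t)$, pairing with the positive left eigenvector gives $\dot t=0$. Then $\dot z$ is a multiple of the positive right eigenvector, and $\dot\xi=0$ gives $\dot z=0$.

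Hence $t$ is locally an analytic function of the residual and of $\xi$. Let $\tau(\xi)$ be its value at residual zero. It is algebraic in exponential coordinates, and hence computable. The right eigenvector shows that $\tau'(0)=0$, and uniqueness shows that $\tau\not\equiv0$. Write $\tau(\xi)=\kappa\xi^k+\cdots$ with $k\ge2$.

By compactness and uniqueness, all $\varepsilon$-solutions are close to $z^0$ when $|t|$ and $\varepsilon$ are small. This gives both estimates of the lemma. Finally, for small $t$ of either sign, monotonicity gives a fixed-point at which $\xi$ has the sign of $t$. So $k$ is odd and $\kappa>0$. $\square$

## 5 Proof of Lemma 4

We repeatedly use the following fact.

> **Elimination.** Suppose that $\Phi(u)$ is holomorphic with $\|\Phi\|\le\rho/4$ on the polydisc $\|u\|\le\rho$. Then $u=\Phi(u)$ has a unique solution there. It depends holomorphically on any holomorphic parameters and can be computed by iteration. Every point of the polydisc with residual $\varepsilon\le\rho/4$ is within $2\varepsilon$ of it.

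Indeed, by Cauchy's estimate, $\Phi$ is a $\frac12$-contraction on $\|u\|\le\rho/2$.

We prove the conclusion of Lemma 4 for four successive classes of polynomials. In each class, the data are computable and bounded by $B$, the weights $\omega_j$ are at least $1/B$, and there are polynomially many terms. Each step applies the preceding one with $B$ replaced by a large constant power of $B$. Auxiliary variables receive zero bias and zero terminal input.

**Step 1: $P=\sum_i\omega_i(y_i+a_i)^{k+1}+\text{quadratic}$.** After shifting and rescaling, we may assume
$$\partial_iP(x)=x_i^k+(Qx)_i+q_i$$
with $Q$ symmetric, provided that we allow $\|b\|,\|w\|\le B^C$. Let $s$ be a large negative power of $B$. The bounds $B^C$ below do not depend on $s$.

Take $N$ copies of $\Gamma$. To the chosen port of each, attach the path of Lemma 2(2) for $a_0$, followed by a complete binary tree with $\Theta(N)$ leaves, at least $N+3$. Choose its depth so that the leaves are at even distance from $\Gamma$. One port at each leaf is a *tap*. All other ports of the tree, and all unused taps, have input $0$.

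Suppose that copy $i$ has output $X_0+\xi_i$ and that its taps receive small values $u$. It then receives $a_0+t_i$, and each of its taps outputs a value $X$, where
$$t_i=\nu\sum u+O(B^C\|u\|^2),\qquad X=X^0+\nu'\xi_i+O\big(B^C(\|u\|+|\xi_i|^2)\big).$$
By symmetry, $\nu,\nu'$ and $X^0$ are the same for all taps. The distance is even and $O(\log N)$, so $\nu,\nu'\in[B^{-C},1]$. These expansions also hold for complex arguments of size at most $B^{-C}$.

We have $\phi_\theta(X)=\theta S(X)/S'(0)+O(\theta^2)$. So a $\theta$-link from copy $j$ contributes $\theta(A_0+A_1\xi_j)$ to $t_i$ at leading order, where
$$A_0=\nu S(X^0)/S'(0),\qquad A_1=\nu\nu'S'(X^0)/S'(0)\ge B^{-C}.$$
Use the taps as follows.

- Join copies $i\ne j$ by a link with $\theta=-\kappa s^{k-1}Q_{ij}/A_1$. For $i=j$, join two taps of the same copy, with half this value. Omit the link if $|Q_{ij}|=O(s)$.
- Give one tap of copy $i$ an input that cancels the terms $\theta A_0$ and contributes a further $\kappa s^k(b_i-q_i)$.
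- Make one tap the terminal, with input $\kappa s^kw_i/\nu$.

Consider any real $\varepsilon$-solution with $\varepsilon\le s^{k+1}$. All tap inputs are $O(B^Cs^{k-1})$, whatever the other messages are. Lemma 6 therefore gives $\|\xi\|\le B^Cs^{2/3}$. Put $\xi=sx$ and divide the equation $\tau(\xi_i)=t_i+O(\varepsilon)$ by $\kappa s^k$. Since $k\ge3$, we obtain
$$\|\nabla P(x)-b-w\|\le B^C\big(s+\|\xi\|(1+\|x\|^k)\big).\tag{4}$$
For small $s$, the coefficient of $\|x\|^k$ on the right is below $1/2$. Looking at the largest coordinate gives $\|x\|\le R-1$, where $R=B^C$ does not depend on $s$.

For complex $\|x\|\le R+1$, the messages sent by the links solve an equation $u=\Phi(u)$. Here $\Phi$ is $O(B^Cs^{k-1})$ on a polydisc of radius $B^{-C}$, so we can eliminate $u$. The equations $\tau(\xi_i)=t_i$ become $\nabla P(x)=b+w+E$. The map $E$ is holomorphic, and it is $O(B^Cs)$ by the calculation behind (4).

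The normalized terminal outputs $y=(X-X^0)/(\nu's)$ satisfy $y=x+O(B^Cs)$, also holomorphically. We eliminate $x-y$ and use $y$ as the variable. At an $\varepsilon$-solution, the resulting equation has an additional error of at most $B^Cs^{-k}\varepsilon$. Taking $s$ small enough proves the claim.

**Step 2: $P=\sum_j\omega_j(\ell_j(y)+a_j)^{k+1}+\text{quadratic}$,** where the $\ell_j$ are linear forms and $\ell_i=y_i$ for $i\le N$. For $j>N$, replace $\ell_j$ by a new variable $x_j$ and add $\frac M2(x_j-\ell_j(y))^2$. Step 1 applies to the result.

The added terms have nonnegative radial derivative. So all real solutions have norm at most $B^C$, independently of $M$. The new equations read
$$M(x_j-\ell_j)=-(k+1)\omega_j(x_j+a_j)^k+E_j.$$
With $M$ a large power of $B$, we eliminate $x_j-\ell_j=O(B^C/M)$. Adding $\nabla\ell_j$ times these equations to the equations for $y$ cancels the terms in $M$. What remains is $\nabla P(y)=b+w+O(B^C/M)$, with a holomorphic error.

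**Step 3: $P=\sum_j\omega_j\ell_j^4+\text{cubic}$,** with the same condition on the forms. By polarization, the homogeneous cubic part is a combination of cubes of linear forms. Using both $\ell$ and $-\ell$, we make all its weights at least $1$. For small $\eta$, substitute
$$\ell^4\ \leadsto\ \frac{(1+\eta\ell)^{k+1}+(1-\eta\ell)^{k+1}}{2\binom{k+1}4\eta^4},\qquad \ell^3\ \leadsto\ \frac{(1+\eta\ell)^{k+1}}{\binom{k+1}3\eta^3},$$
in each case subtracting the terms of degree at most two. Step 2 applies to the result.

The first substitute has radial derivative at least $4\ell^4$, because its higher terms are even with positive coefficients. The second has radial derivative at least $-C|\ell|^3$, because $t((1+t)^k-1-kt)\ge-C|t|^3$ for all real $t$ when $k$ is odd. So all real solutions have norm at most $B^C$, independently of $\eta$. On that polydisc, the substitutions change the gradient by $O(B^C\eta)$.

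**Step 4: general quartics.** By polarization, write the leading form as $\sum_j(\omega_j-\omega_j')\ell_j^4$. We may take $\omega_j,\omega_j'\ge1$ and include all coordinates among the forms. Step 3 applies to
$$P(y)+\sum_j\omega_j'\big[(x_j-\ell_j^2)^2+\eta x_j^4\big].$$
At a real solution, $|x_j+2\eta x_j^3-\ell_j^2|\le1$, so $|x_j|\le\ell_j^2+1$. The radial derivative in $y$ is therefore at least $y\cdot\nabla P(y)-4\sum\omega_j'\ell_j^2$. Hence $\|y\|\le B^C$, independently of $\eta$. We eliminate $x_j-\ell_j^2=O(B^C\eta)$ and obtain $\nabla P(y)=b+w+O(B^C\eta)$, again with a holomorphic error.

There are a constant number of steps. In each, the new parameter is a constant power of $B$, and the error of an $\varepsilon$-solution grows by a factor of at most $B^C$. This completes the proof. $\square$

## 6 Proof of Lemma 5

**A programmable valley.** Put $D=4n$, and let $\zeta$ be a large negative power of $n$. Until the tree is introduced, the bounds $n^C$ do not depend on $\zeta$. Define
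$$e_j=y_j-y_{\lfloor j/2\rfloor}y_{\lceil j/2\rceil},\qquad P=\frac12\sum_{j=2}^De_j^2+\frac\zeta4\sum_{j=n}^Dy_j^4.$$
The leading form is at least $\zeta\|y\|^4/4$. Apply Lemma 4 with $B=\zeta^{-2}$, and set all terminal inputs except the first to zero. Call this network a *module*. Its terminal receives $\alpha'w$ and outputs $X^0+\alpha\xi$, where $\xi=y_1$. We assume throughout that $\|b\|,|w|\le\zeta^{3/2}$ and $\varepsilon=4^{-n}$.

We first confine all its solutions. Let $Z=\sum e_j^2+\sum_{j\ge n}y_j^4$. Since $y_j^2\le|y_{2j}|+|e_{2j}|$ for $j<n$, we have $\|y\|\le1+Z^{1/4}$. Weighted homogeneity gives
$$\zeta Z\le\sum_jje_j^2+\zeta\sum_{j\ge n}jy_j^4=\sum_jjy_j\partial_jP\le n^C\zeta^{3/2}(1+Z^{1/4}).$$
Thus $Z\le n^C\zeta^{1/2}$. The recursion for the $y_j$ has logarithmic depth, so it amplifies errors by at most $n^C$. If $|\xi|\ge1$, repeated squaring would give $|y_n|\ge1/2$, contradicting the bound on $Z$. Hence
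$$|\xi|<1,\qquad y_j=\xi^j+u_j,\qquad\|u\|\le n^C\zeta^{1/4}.$$

Now let $\xi$ be complex with $|\xi|\le1$. Let $J$ be the Jacobian of $(e_j)_{j\ge2}$ in $(y_j)_{j\ge2}$ at $u=0$. It is unit triangular, and $\|J^{-1}\|\le n^C$ by logarithmic depth. The equations for $y_2,\dots,y_D$ have the form
$$J^{\mathsf T}Ju=O\big(n^C(\|u\|^2+\zeta)\big).$$
Elimination on the polydisc of radius $\zeta^{1/5}$ gives a holomorphic solution $u=O(n^C\zeta)$.

Define a vector $v$ by $v_1=1$ and $v\cdot\nabla e_j=0$ for all $j$. Then $v_j=j\xi^{j-1}+O(n^C\zeta)$. Pairing the full system with $v$ shows that every $\varepsilon$-solution satisfies $|\Theta(\xi,b,w)|\le\mathrm{poly}(n)\,\varepsilon$, where
$$\Theta(\xi,b,w)=\zeta\sum_{j=n}^Dj\xi^{4j-1}-\sum_{j=1}^Djb_j\xi^{j-1}-w+\Omega(\xi,b,w).\tag{5}$$
The remainder $\Omega$ is holomorphic and computable, with $|\Omega|\le n^C\zeta^2$. By Cauchy's estimate, $\partial_w\Theta\le-1/2$ at real points with $|w|\le\zeta^{3/2}/2$.

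**Cancelling a load.** Let $h$ be any computable holomorphic function on the closed unit disc, real at real points, with $|h|\le\zeta^2$. Choose $b$ to solve
$$jb_j=\text{coefficient of }\xi^{j-1}\text{ in }\ \Omega(\xi,b,h(\xi))-h(\xi),\qquad1\le j\le D.$$
Elimination on $\|b\|\le\zeta^{3/2}$ gives a real solution. It is computable, since Taylor coefficients can be obtained to exponential precision from polynomially many equally spaced values on $|\xi|=1/2$.

With this $b$, the last three terms of (5) together vanish to order $D$ at $\xi=0$ when $w=h(\xi)$. The Schwarz lemma gives
$$\Theta(\xi,b,h(\xi))=\zeta\sum_{j=n}^Dj\xi^{4j-1}+O(n^C\zeta^2|\xi|^{4n}).$$
For real $\xi\in[-1,1]$, this has the sign of $\xi$. For $|\xi|\le1/2$, its modulus is at most $4^{-n}$. Therefore
$$\pm\Theta(\xi,b,h(\xi))>4^{-n}\quad\Longrightarrow\quad\pm\xi>1/2.\tag{6}$$
The parameter $\zeta$ is now fixed.

**Reaching constant size.** A module changes its output by only $\alpha$, which is inverse-polynomial. We combine many modules through a complete $d$-ary tree of even depth $L$. The port at its root is the amplifier's terminal. Join each leaf to its own module by a $\theta$-link, where
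$$\theta=\frac{\rho_0}{\alpha\,(dc)^L}$$
and $\rho_0$ is a small constant. Give each leaf one input $-\phi_\theta(X^0)$ and its other inputs $0$.

Since $dc>1$, some $L=O(\log n)$ makes $\theta\le\alpha'\zeta^2/C$. The network then has polynomial size, and every module always has $|w|\le\zeta^2$.

A leaf whose module is in state $\xi$ has upward cavity field
$$Y(\xi)=\phi_\theta(X^0+\alpha\xi)-\phi_\theta(X^0).$$
On $[-1,1]$ this is increasing, with derivative of order $\theta\alpha$. On the unit disc it is $O(\theta\alpha)$.

Suppose first that all modules have the same state $\xi$ and that $t=0$. Each level then applies the map $X\mapsto d\phi(X)$, whose multiplier at $0$ is $-dc$. By Koenigs linearization, its $j$-th iterate has modulus within a factor $2$ of $(dc)^j|X|$, as long as the latter is small. So all upward fields are $O(\rho_0)$ for complex $|\xi|\le1$. Moreover, for $\xi=\pm1/2$, the root output has sign $\pm$ and modulus at least $2\delta_1:=\rho_0/C$.

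The downward messages are also $O(\rho_0)$, because $|\phi'|\le(1+c)/2$ near $0$. Each module thus receives $\alpha'h(\xi)$, for a holomorphic function $h$ with $|h|\le\zeta^2$. This function does not depend on $b$. We give every module the bias that cancels this $h$.

Finally, consider any $\varepsilon$-solution with $2^{-n}\le t\le1$. The modules may have different states. Let $\xi$ be the smallest, and let $\alpha'w$ be the value received by a module attaining it.

Leaves are at even distance from each other and from the root. So $w$ is increasing in the other states and in $t$. Its derivative in $t$ is at least $n^{-C}$, since $L=O(\log n)$. Consequently,
$$w\ge h(\xi)+n^{-C}t-n^C\varepsilon.$$
Since $\partial_w\Theta\le-1/2$ and $|\Theta(\xi,b,w)|\le n^C\varepsilon$, it follows that
$$\Theta(\xi,b,h(\xi))\ge n^{-C}2^{-n}-n^C4^{-n}>4^{-n}.$$
By (6), every module has state greater than $1/2$. By monotonicity, the root output is at least $2\delta_1-n^C\varepsilon\ge\delta_1$. For negative $t$, use the largest state instead. $\square$

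## 7 Conclusion

For antiferromagnetic two-spin models outside the trivial case, locating a Bethe equilibrium becomes hard at the same threshold as approximating the partition function. Beyond that threshold, an inverse-polynomial residual is still easy to reach, but it can be misleading. Applying Lemma 5 with $t=\pm2^{-n}$ shows this unconditionally: there are graphs of size polynomial in $n$ with an $O(2^{-n})$-approximate fixed-point at constant distance from every exact one.

We have not treated models exactly at the threshold, or ferromagnetic models. It also remains open whether hardness persists when the error in the marginals is averaged over the vertices.

## Appendix A: Proof of Lemma 1

The map $g^2$ is increasing and bounded, and $(g^2)'(0)=(dc)^2>1$. So it has a smallest positive fixed-point $z_+$.

In the coordinate $m$, the map $g^2$ is a composition of Möbius maps and $d$-th powers, so it has negative Schwarzian derivative. Its derivative therefore has no positive local minimum. This derivative exceeds $1$ at the central fixed-point, and it equals $1$ somewhere between any two fixed-points. It follows that $(g^2)'(z_+)<1$ and that there is no larger fixed-point. Applying $g$ gives the statements for $z_-=g(z_+)$.

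For $k_+\in(0,z_+)$, we have $g(k_+)<g^{-1}(k_+)$. Any $k_-$ strictly between these numbers gives a core, and these cores exhaust $I$ as $k_+\to z_+$. $\square$

## Appendix B: Proof of Lemma 2

**Proof of (1).** The complete $d$-ary tree with $\ell$ levels sends $g^\ell(z_\emptyset)$. Since $z_\emptyset\ne0$, consecutive terms of this sequence approach the two endpoints of $I$. Pass from $\ell$ levels to $\ell+1$ by adding one leaf at a time. Each addition changes the message by $O(\kappa_0^\ell)$, where $\kappa_0<1$ bounds $|\phi'|$ on the relevant bounded range. Hence the messages of trees are dense in $I$.

Enlarge $K$ to a core, so that $g^{-1}(K)$ lies in the interior of $K$. Fix finitely many trees whose messages are sufficiently dense in $K$. Given $a\in K$, choose one whose message $b$ is close to $g^{-1}(a)$. Then
$$a'=\phi^{-1}(a)-(d-1)b\in K.$$
Give a new root $d-1$ copies of that tree, together with a tree constructed recursively for $a'$. Stop after $O(\log(1/\varepsilon))$ levels with any of the fixed trees. The error contracts by $\kappa_0$ at each level.

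**Proof of (2).** One vertex produces any value in $\phi((d-1)I)$, which is a neighborhood of $0$. If $b\in I$ can be produced, then so can $g(b)$, by appending a vertex with $d-1$ inputs equal to $b$. By Lemma 1, the iterated images of a neighborhood of $0$ cover $I$.

**Proof of (3).** Work with matrices up to scalars. Put
$$A=\psi_{-c},\qquad D(u)=\mathrm{diag}(1-p,pe^u),\qquad W(a,a',\theta)=e^{a\sigma+a'\sigma'}\psi_\theta.$$
A path with total inputs $u_1,\dots,u_r\in(d-1)I$ realizes $AD(u_1)A\cdots D(u_r)A$. Also, $\psi_\theta D(0)\psi_{\theta'}=\psi_{\theta\theta'}$. The cross-ratio of $\psi_\theta$ has positive derivative on $[0,1)$, so $(a,a',\theta)$ are local analytic coordinates there.

For small $u$, write $AD(u)A=W(a(u),a(u),\theta(u))$, where $a(0)=0$ and $\theta(0)=c^2$. The function $\theta(u)$ is not constant, because the cross-ratio of $AD(u)A$ is analytic in $u$ and tends to $1$ as $u\to-\infty$. The path with total inputs $-a(u),u,-a(u)$ realizes $\psi_{c^2\theta(u)}$. So we can compute $t$-links for all $t$ in some interval $[t_1,t_2]\subset(0,1)$ with $t_1<t_2$.

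Fix $j$ with $(t_2/t_1)^j\ge c^{-2}$. Every small $\theta\ne0$ equals $(-c)^\ell t^j$ for some $t\in[t_1,t_2]$ and some $\ell=O(\log(1/|\theta|))$. Concatenate the corresponding paths.

**Proof of (4).** Call $b\in I$ *good* if all matrices of rank two near $W(b,b,0)$ are realizable. The map
$$\Psi_{u,u'}(W)=AD(u)WD(u')A$$
is invertible and preserves rank. It sends $W(b,b,0)$ to $W(\phi(b+u),\phi(b+u'),0)$.

For small $u,u'$ and small $\theta\ne0$, the matrix $\Psi_{0,0}(W(u,u',\theta))=\Psi_{u,u'}(\psi_\theta)$ is realizable by (3). So $0$ is good. If $b$ is good, taking $u=u'=(d-1)b$ shows that $g(b)$ is good. The good set is open, so it equals $I$, as in (2).

Compactness now gives $\theta(K)$. Finally, $\det A<0$, so a path realizing a matrix with $\theta>0$ has even length. $\square$
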